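\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Vs}{V_{\mathrm{seq}}}

\begin{document}

\title{Defending Interdependent Nodes Against Stealthy Attacks: An Exact Reduction for Equal Attack Times and Tight Bounds for Submodular Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of stealthy attacks on multiple nodes with limited resources assumes that losses add up over nodes. We remove this assumption from the game of Zhang, Zheng and Shroff, in which a defender without feedback faces an attacker who observes all past play. The loss may be any monotone function of the compromised set, payoffs are long-run averages, and all strategies are allowed. When attack times are deterministic and equal on nodes that interact, we reduce the timing game to a one-shot game by refreshing an \emph{i.i.d.} random set once per attack time. This yields a Nash equilibrium, an exact minimax defense, and an exactly optimal commitment if launching an attack is free. When interacting attack times differ by a factor $\rho$, the reduction needs $\rho$ times the budget, and no smaller factor works. For general losses, deterministic schedules can fail with any fixed multiple of the budget. For submodular losses and arbitrary deterministic attack times, periodic defense with $\beta\in(1,2]$ times the budget is within a factor $\beta/(\beta-1)$ of every commitment, and this is tight. A randomized polynomial-time algorithm attains that factor for the minimax cost, up to an additive error, even for finitely supported random attack times.
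\end{abstract}

\section{Introduction}

An advanced persistent threat can control part of a system for months without being noticed. The operator therefore rotates keys, resets passwords and rebuilds machines without knowing which of them are affected. The intruder sees these moves and starts again. Each side can sustain only a limited effort.

Zhang, Zheng and Shroff~\cite{zzs} modeled this contest for $N$ independent nodes. They showed that periodic defense and \emph{i.i.d.} attack are best responses to each other, and they optimized the defender's commitment among periodic strategies. They regarded independence as a first approximation and left non-additive losses open. They also pointed out an obstacle: work on non-additive security games concerns games played once, which appear unable to represent decisions about both where and when to move~\cite[Sec.~IV-E]{zzs}.

Key rotation shows why the question matters. If a secret is shared among several servers, one stolen share is worthless, and what counts is which shares are held \emph{at the same moment}. If a database is replicated, a second compromised copy adds nothing. In both cases the loss depends on how the schedules of different nodes are aligned, and the attacker can exploit any pattern that it observes.

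In this paper, we allow an arbitrary monotone loss and restrict neither player's strategy. We give a sharp condition on attack times under which a one-shot game does capture the timing game, and we determine how much periodic defense can lose. The following notions are made precise in Sections~\ref{sec:model} and~\ref{sec:br}.
\begin{itemize}
\item A \emph{memoryless defense} refreshes a freshly drawn random set at each point of a time grid. Nodes within one draw may be correlated.
\item A \emph{persistent attack} draws a set of targets once and attacks each target immediately after every refresh.
\item The \emph{spread} $\rho$ is the largest ratio between deterministic attack times within a cluster of interacting nodes. Independent nodes have $\rho=1$, as does any system with a common attack time.
\item The \emph{minimax cost} of a defense is its move cost plus the attacker's best payoff. It is a lower bound on the cost in the sequential game, and equals that cost when launching an attack is free.
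\end{itemize}

Our contributions, summarized in Table~\ref{tbl:main}, are as follows. Attack times are deterministic except in the last item.
\begin{itemize}
\item For $\rho=1$ and any monotone loss, every defense can be replaced by a memoryless one that refreshes no node more often and offers the attacker no better trade-off between damage and resources. We obtain Nash equilibria among all strategies and the exact minimax cost from a one-shot game.
\item For general $\rho$, the reduction holds with $\rho$ times the budget. This factor is optimal for every $\rho>1$.
\item Even for $\rho=1$, a memoryless defense may deter the attacker completely while every deterministic schedule, with any prescribed multiple of the budget, leaves the system compromised almost always.
\item For submodular losses, periodic defense with $\beta\in(1,2]$ times the budget loses a factor of exactly $\beta/(\beta-1)$ in the worst case, whatever the spread.
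\item For submodular losses and finitely supported random attack times, a randomized polynomial-time algorithm achieves this factor for the minimax cost, up to an additive error, for all $\beta\in(1,e]$.
\end{itemize}
With positive launch costs, our results on the sequential game are constant-factor guarantees with an enlarged budget. We do not determine its exact value in that case.

\begin{table}[!t]
\centering
\caption{Main Results}
\label{tbl:main}
\footnotesize
\begin{tabular}{|l|p{1.9cm}|p{3.6cm}|}
\hline
Loss & Attack times & Result\\
\hline
Monotone & Deterministic, $\rho=1$ & Equilibrium and exact minimax defense (Thms.~\ref{thm:ne}, \ref{thm:value})\\
\hline
Monotone & Deterministic & Tight budget factor $\rho$ (Thms.~\ref{thm:reduction}, \ref{thm:limits})\\
\hline
Submodular & Deterministic & Tight factor for periodic defense (Thm.~\ref{thm:periodic})\\
\hline
Submodular & Random, finite support & Polynomial-time algorithm (Thm.~\ref{thm:alg})\\
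\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the game. Section~\ref{sec:br} derives the best responses and the reduction. Sections~\ref{sec:ne} and~\ref{sec:seq} treat Nash equilibria and the sequential game. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Stealthy takeovers of a single resource were formalized in FlipIt~\cite{flipit}. Laszka et al.~\cite{covert} studied an observable defender and attacks that take time. Our starting point is its extension in~\cite{zzs} to many nodes, with additive losses and a budget for each player.

Several variants of FlipIt have dependent resources. FlipThem~\cite{flipthem} considers AND and OR losses, and Leslie et al.~\cite{threshold} consider thresholds. These analyses use instantaneous takeovers and particular families of strategies. Banik et al.~\cite{flipdyn} study finite-horizon takeover games on graphs, and Tan et al.~\cite{tan} optimize a fixed allocation of defenses against an adaptive attacker on an attack graph. None of these works treats general losses together with attack delays, budgets and unrestricted refresh schedules.

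Wang and Shroff~\cite{wang} study the complexity of non-additive security games that are played once. Our reduction leads to a game of that kind, with an additional constraint on the attacker's expected effort.

Timing is also central to patrolling. Kempe et al.~\cite{kst} construct optimal schedules against a single attack on one of several targets. Closest to our method, Lin~\cite{lin} shows that independent coin flips, spaced one attack time apart, make observation useless to an intruder who attacks one location once. Our memoryless defense applies this device to sets of nodes. The new step is to account for an attacker who accumulates nodes, keeps them across slots, and pays for them under a budget.

Our algorithm builds on the continuous greedy method~\cite{ccpv}. Its time-dependent weights resemble those used by Feldman~\cite{feldman} for submodular objectives with linear terms.

\section{Game Model}\label{sec:model}

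\subsection{Basic Model}
The nodes are $[N]=\{1,\dots,N\}$ and time is continuous. While the set of compromised nodes is $X_t$, the defender loses and the attacker gains at rate $f(X_t)$. The function $f$ is nondecreasing, with $f(\emptyset)=0$ and $f([N])=1$. Additive $f$ is the case studied in~\cite{zzs}.

The defender can \emph{refresh} node $i$ at cost $C_i^D\ge0$, which makes it safe at once. Time $0$ counts as a free refresh of all nodes. The refreshes of a node divide time into \emph{cycles}, closed on the left and open on the right. In each cycle the attacker may \emph{launch} at most one attack on the node, at cost $C_i^A\ge0$. An attack launched at time $s$ runs until $s+\alpha_i$ or the end of the cycle, whichever is earlier. The node is compromised from $s+\alpha_i$ to the end of the cycle. The attack time $\alpha_i>0$ is deterministic, except in Section~\ref{sec:alg}.

The defender receives no feedback. A defense $\sigma$ is thus any probability law on locally finite refresh schedules. An attack $\tau$ may use private randomness and the whole history, including refreshes at the current instant. A defense is \emph{periodic} if each node is refreshed at equal intervals, with any fixed phase, or never. We write $\pi_m$ for the periodic defense that refreshes node $i$ at the multiples of $1/m_i$.

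An \emph{average} is the expected total over $[0,T]$ divided by $T$, as $T\to\infty$. We take limits along a fixed free ultrafilter on the integers. Averages then always exist, are linear, and agree with ordinary limits when those exist. Table~\ref{tbl:notation} lists the notation.

\begin{table}[!t]
\centering
\caption{List of Notations}
\label{tbl:notation}
\footnotesize
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$D$ & damage: the average of $f(X_t)$\\
$m_i$ & average rate of refreshes of node $i$\\
$n_i$ & average rate of launches on node $i$\\
$u_i$ & fraction of time an attack on $i$ is running\\
$B,M$ & positive budgets of defender and attacker\\
$H,J$ & minimax and sequential cost of a defense\\
$\nu,\mu$ & laws of random subsets of $[N]$\\
$\nu_i,\mu_i$ & probability that the random set contains $i$\\
\hline
\end{tabular}
\end{table}

\begin{definition}
Fix a partition of $[N]$ into \emph{clusters} $Q$ such that $f(S)=\sum_Q f(S\cap Q)$ for all $S$. A single cluster is always allowed. Let $a_Q=\min_{i\in Q}\alpha_i$. The \emph{spread} is $\rho=\max_Q\max_{i\in Q}\alpha_i/a_Q$.
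\end{definition}

\subsection{Defender's Problem}
Against a given attack, the defender solves
\begin{equation}\label{eq:def}
\min_\sigma\ D+C^D\!\cdot m\quad\text{s.t. }\sum_i m_i\le B.
\end{equation}
We call $\sum_i m_i$ the \emph{total rate}. The budget is imposed in expectation. Periodic and memoryless defenses also attain their rates almost surely.

\subsection{Attacker's Problem}
Against a given defense, the attacker solves
\begin{equation}\label{eq:att}
\sup_\tau\ U:=D-C^A\!\cdot n\quad\text{s.t. }\sum_i u_i\le M.
\end{equation}
Let $U^*(\sigma)\in[0,1]$ be the supremum. An \emph{$\epsilon$-best response} is a feasible attack with $U\ge U^*(\sigma)-\epsilon$. The minimax cost and the sequential cost of $\sigma$ are
\begin{align*}
H(\sigma)&=C^D\!\cdot m+U^*(\sigma),\\
J(\sigma)&=C^D\!\cdot m+\lim_{\epsilon\downarrow0}\ \sup_{\tau\ \epsilon\text{-best}}D(\sigma,\tau).
\end{align*}
Let $V(B)$ and $\Vs(B)$ be their respective infima over all defenses of total rate at most $B$. Since $D\ge U$,
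\begin{equation}\label{eq:HJ}
H\le J,\qquad V(B)\le\Vs(B),
\end{equation}
with equality if $C^A=0$. Ties in $J$ are broken against the defender, but \eqref{eq:HJ} holds under any tie-breaking rule.

\section{Best Responses}\label{sec:br}
We first show that, for $\rho=1$, memoryless defenses and persistent attacks contain best responses to each other. We then compare memoryless defenses with arbitrary ones.

\begin{definition}
The \emph{persistent attack} $\tau_\mu$ draws $S\sim\mu$ at time $0$ and launches on every $i\in S$ at the start of each of its cycles.
\end{definition}

\begin{definition}
The \emph{memoryless defense} $\sigma_\nu$ acts on each cluster $Q$ at times $a_Q,2a_Q,\dots$. Each time, it draws $A\sim\nu$ independently of all other draws and refreshes $A\cap Q$.
\end{definition}

Under $\sigma_\nu$, node $i\in Q$ is refreshed at rate $\nu_i/a_Q\le\rho\nu_i/\alpha_i$. For independent $A\sim\nu$ and $S\sim\mu$, put
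\[
\varphi(\nu,\mu)=E[f(S\setminus A)].
\]

\subsection{Defender's Best Response}
For a defense $\sigma$, let $A_t$ be the set of nodes $i$ refreshed in $(t-\alpha_i,t]$. Let $\nu^\sigma$ be the average law of $A_t$.

\begin{lemma}\label{lem:persist}
If $\sigma$ has finite rates $m$, then $\nu_i^\sigma\le\alpha_im_i$. Against $\sigma$, the attack $\tau_\mu$ has
\[
D=\varphi(\nu^\sigma,\mu),\quad n_i=\mu_im_i,\quad u_i=\mu_i\nu_i^\sigma.
\]
\end{lemma}
\begin{proof}
Each refresh keeps $i$ in $A_t$ for time $\alpha_i$, which gives the inequality. Under $\tau_\mu$, the compromised set is $S\setminus A_t$ and attacks are running on $S\cap A_t$. Each node of $S$ receives one launch per refresh. Finally, $S$ is independent of the schedule because the defender has no feedback.
\end{proof}

If $\rho=1$, then $\nu^{\sigma_\nu}$ and $\nu$ induce the same law on each cluster. Hence the pair $(\sigma_\nu,\tau_\mu)$ has
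\begin{equation}\label{eq:pair}
D=\varphi(\nu,\mu),\ \ m_i=\frac{\nu_i}{\alpha_i},\ \ n_i=\frac{\mu_i\nu_i}{\alpha_i},\ \ u_i=\mu_i\nu_i.
\end{equation}

\begin{theorem}\label{thm:defbr}
If $\rho=1$, every persistent attack has a memoryless best response among all defenses.
\end{theorem}
\begin{proof}
Given $\sigma$, take $\nu=\nu^\sigma$. By Lemma~\ref{lem:persist} and \eqref{eq:pair}, $\sigma_\nu$ suffers the same damage with no larger rates. Optimizing over $\nu$ is a linear program on a nonempty compact set.
\end{proof}

\subsection{Attacker's Best Response}
An adaptive attacker carries nodes from one slot to the next, so its problem does not separate over slots. The next lemma separates it by charging each attack to the refresh that ends its cycle.

\begin{lemma}\label{lem:memoryless}
For any spread and any attack against $\sigma_\nu$, there is a law $\mu$ such that $\mu_i=0$ whenever $\nu_i=1$, and
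\[
D\le\varphi(\nu,\mu),\quad n_i\ge\mu_i\nu_i/\alpha_i,\quad u_i\ge\mu_i\nu_i.
\]
\end{lemma}
\begin{proof}
Let $S_t$ be the set of nodes that are compromised or under attack at time $t$, including launches at $t$. Let $\mu$ be its average law. Fix a cluster $Q$ and write $a=a_Q$. Let $A^k$ be the subset of $Q$ refreshed at time $ka$, and let $I_k=[(k-1)a,ka)$. For $t\in I_k$, the set $A^k$ is independent of $S_t$.

Suppose $t\in I_k$ and $i\in Q$ is compromised at time $t+a$. Its attack was launched by time $t$, since $\alpha_i\ge a$. There has been no refresh since that launch, and $ka\in(t,t+a]$. Therefore
\[
X_{t+a}\cap Q\subseteq(S_t\cap Q)\setminus A^k.
\]
Apply $f$, average, and sum over clusters. A fixed time shift does not change the average, so $D\le\varphi(\nu,\mu)$.

Next suppose $i\in A^k$. If the cycle ending at $ka$ has a launch at time $s$, then $i\in S_t$ for a portion of $I_k$ of length $\min(a,ka-s)$. This length is at most $\alpha_i$ and at most the running time $\min(\alpha_i,ka-s)$. If the cycle has no launch, the length is zero. Thus
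\[
\int_{I_k}\mathbf 1\{i\in S_t\cap A^k\}\,dt
\]
is at most the running time in that cycle, and at most $\alpha_i$ times its number of launches. Distinct refreshes end distinct cycles. Summing over $k$ and using independence gives $\mu_i\nu_i\le u_i$ and $\mu_i\nu_i\le\alpha_in_i$.

Finally, delete from $S\sim\mu$ all nodes with $\nu_i=1$. This leaves $\varphi(\nu,\mu)$ unchanged and preserves the other inequalities.
\end{proof}

\begin{theorem}\label{thm:attbr}
If $\rho=1$, every memoryless defense has a persistent best response among all attacks.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:memoryless} and \eqref{eq:pair}, each feasible attack is matched or improved by a feasible $\tau_\mu$. Optimizing over $\mu$ is again a linear program on a nonempty compact set.
\end{proof}

\subsection{Simplified Optimization Problems}
These results lead to the following \emph{one-shot game}.

\noindent Defender's problem:
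\begin{equation}\label{eq:sdef}
\min_\nu\ \varphi(\nu,\mu)+\sum_i\frac{C_i^D\nu_i}{\alpha_i}\quad\text{s.t. }\sum_i\frac{\nu_i}{\alpha_i}\le B.
\end{equation}
Attacker's problem:
\begin{equation}\label{eq:satt}
\max_\mu\ \varphi(\nu,\mu)-\sum_i\frac{C_i^A\mu_i\nu_i}{\alpha_i}\quad\text{s.t. }\sum_i\mu_i\nu_i\le M.
\end{equation}
Let $\hat U(\nu)$ be the value of \eqref{eq:satt}. Let $\hat V(B)$ be the minimum of $\hat U(\nu)+\sum_iC_i^D\nu_i/\alpha_i$ over the feasible set of \eqref{eq:sdef}. Dualizing the constraint in \eqref{eq:satt} gives
\begin{equation}\label{eq:lp}
\begin{aligned}
&\hat V(B)=\min_{\lambda,\nu,z}\ \lambda M+z+\sum_iC_i^D\nu_i/\alpha_i\\
&\text{s.t. }z\ge E_\nu f(S\setminus A)-\sum_{i\in S}\Big(\lambda+\frac{C_i^A}{\alpha_i}\Big)\nu_i\quad\forall S,\\
&\phantom{\text{s.t. }}\sum_i\nu_i/\alpha_i\le B,\qquad 0\le\lambda\le1/M.
\end{aligned}
\end{equation}
The bound on $\lambda$ is valid because $z\ge0$ and $\hat U\le1$. In particular, the minimum is attained.

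To \emph{pad} a law $\nu$ to larger marginals, draw $A\sim\nu$ and add each missing node independently with the appropriate probability. Padding cannot increase $\varphi$, since $f$ is monotone. We can now state the reduction.

\begin{theorem}\label{thm:reduction}
Let $f$ be monotone and let the attack times be deterministic with spread $\rho$. For every defense $\sigma$ with finite rates $m$, there is a law $\nu$ with $\nu_i=\min(1,\alpha_im_i)$ such that:
\begin{enumerate}
\item $\sigma_\nu$ refreshes each node $i$ at rate at most $\rho m_i$;
\item for every attack against $\sigma_\nu$, some persistent attack against $\sigma$ does at least as much damage, with no larger $n_i$ or $u_i$ at any node;
\item $U^*(\sigma_\nu)\le\hat U(\nu)\le U^*(\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:persist}, we can pad $\nu^\sigma$ to the stated marginals. Call the result $\nu$. Part 1 is immediate.

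Suppose $\mu_i=0$ whenever $\nu_i=1$. Then $\mu_im_i=\mu_i\nu_i/\alpha_i$ for all $i$. By Lemma~\ref{lem:persist}, the attack $\tau_\mu$ against $\sigma$ has
\[
D\ge\varphi(\nu,\mu),\quad n_i=\mu_i\nu_i/\alpha_i,\quad u_i\le\mu_i\nu_i.
\]
Taking $\mu$ from Lemma~\ref{lem:memoryless} proves part 2. Taking an optimal solution of \eqref{eq:satt}, with the nodes having $\nu_i=1$ deleted, proves $\hat U(\nu)\le U^*(\sigma)$. The inequality $U^*(\sigma_\nu)\le\hat U(\nu)$ holds for every $\nu$ by Lemma~\ref{lem:memoryless}.
\end{proof}

The law $\nu$ does not depend on the attacker's costs or budget. For $\rho=1$, memoryless defenses therefore also suffice to minimize worst-case damage under separate limits on the attacker's average spending and running time.

\subsection{Limits of the Reduction}
Neither the randomization nor the factor $\rho$ can be avoided.

\begin{theorem}\label{thm:limits}
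The following hold with $\{0,1\}$-valued monotone losses, $C^D=0$ and $M=N$.
\begin{enumerate}
\item For all $\beta\ge1$ and $\epsilon>0$, there is an instance with unit attack times in which a memoryless defense of total rate $B$ has $H=J=0$, while every deterministic defense of total rate at most $\beta B$ has $J\ge H\ge1-\epsilon$.
\item For all $1\le\beta<\rho$, there is an instance with attack times in $\{1,\rho\}$ in which $\hat V(B)=0$ and $V(\beta B)>0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:limits}. The idea of part 2 is that refreshing a slow node protects it for time $\rho$, but an attacker who takes fast nodes in one time unit is surprised by only the first unit of that protection.

\section{Nash Equilibria}\label{sec:ne}
As in~\cite{zzs}, a Nash equilibrium is a pair in which each strategy solves its player's constrained problem, \eqref{eq:def} or \eqref{eq:att}, given the other strategy.

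\begin{theorem}\label{thm:ne}
Let $f$ be monotone and $\rho=1$, with arbitrary move costs and budgets. Then $(\sigma_\nu,\tau_\mu)$ is a Nash equilibrium among all strategies if and only if $(\nu,\mu)$ is an equilibrium of \eqref{eq:sdef}--\eqref{eq:satt}. Such a pair exists.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:defbr} and~\ref{thm:attbr}, it suffices to test memoryless and persistent deviations. By \eqref{eq:pair}, these have exactly the one-shot payoffs and constraints.

For existence we use Debreu's theorem~\cite{debreu}. It gives an equilibrium when the strategy sets are polytopes, the payoffs are continuous and concave in the player's own strategy, and the feasible sets are nonempty, compact, convex and continuous in the opponent's strategy. Only the continuity of the attacker's feasible set needs checking. Its graph is closed. Moreover, mixing a feasible $\mu$ with an arbitrarily small mass on $S=\emptyset$ makes the constraint strict, because $M>0$. The mixture stays feasible for all nearby $\nu$, which proves lower hemicontinuity.
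\end{proof}

\section{Sequential Game}\label{sec:seq}
The defender now announces $\sigma$, but not its random draws, and the attacker responds. By \eqref{eq:HJ}, every guarantee relative to $V(B)$ also holds relative to the best commitment $\Vs(B)$.

\subsection{General Losses}

\begin{theorem}\label{thm:value}
For monotone $f$ and deterministic attack times, $\hat V(B)\le V(B)$ and $V(\rho B)\le\rho\hat V(B)$. If $\rho=1$ and $\nu$ solves \eqref{eq:lp}, then:
\begin{enumerate}
\item $H(\sigma_\nu)=V(B)=\hat V(B)$;
\item if $C^A=0$, then $\sigma_\nu$ is an optimal commitment among all defenses;
\item for any $C^A$ and $\beta\in(1,2]$, some memoryless defense of total rate at most $\beta B$ has $J\le\frac{\beta}{\beta-1}V(B)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:reduction} maps each defense to a law with $\nu_i/\alpha_i\le m_i$ and $\hat U(\nu)\le U^*(\sigma)$, so $\hat V(B)\le V(B)$. Conversely, $\sigma_\nu$ has rates at most $\rho\nu_i/\alpha_i$ and $U^*(\sigma_\nu)\le\hat U(\nu)$, so $V(\rho B)\le\rho\hat V(B)$. Parts 1 and 2 follow.

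For part 3, pad $\nu$ to $\nu'$ with $\nu_i'=\min(1,\beta\nu_i)$. Consider an $\epsilon$-best response to $\sigma_{\nu'}$. It has $C^A\!\cdot n\le D+\epsilon$, because never attacking is feasible. Let $\mu$ be given by Lemma~\ref{lem:memoryless}, so that $\mu_i\nu_i'=\beta\mu_i\nu_i$ for all $i$. Then $\mu$ is feasible against $\nu$, and
\[
\hat U(\nu)\ge\varphi(\nu',\mu)-\frac{C^A\!\cdot n}{\beta}\ge D-\frac{D+\epsilon}{\beta}.
\]
As $\epsilon\to0$, the damage is at most $\frac{\beta}{\beta-1}\hat U(\nu)$. The move cost grows by a factor of at most $\beta\le\frac{\beta}{\beta-1}$.
\end{proof}

For fixed $\lambda$, \eqref{eq:lp} is a linear program. Rounding $\lambda$ up by at most $\epsilon/M$ adds at most $\epsilon$ to its value. Hence $O(1/\epsilon)$ linear programs, each of size polynomial in the table of $f$, solve \eqref{eq:lp} to within $\epsilon$.

\subsection{Periodic Defense for Submodular Losses}
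Write $f(i\mid S)=f(S\cup\{i\})-f(S)$. The loss is \emph{submodular} if $f(i\mid S)$ is nonincreasing in $S$. An example is the value of the data stored on at least one compromised node. For such losses, the failure in Theorem~\ref{thm:limits} cannot occur.

\begin{theorem}\label{thm:periodic}
Let $f$ be monotone and submodular, let the attack times be deterministic, and let $\beta\in(1,2]$. Every defense $\sigma$ with finite rates $m$ satisfies
\[
J(\pi_{\beta m})\le\frac{\beta}{\beta-1}H(\sigma)\le\frac{\beta}{\beta-1}J(\sigma).
\]
Conversely, for each $\gamma<\beta/(\beta-1)$ there is such an instance, without move costs, in which every periodic defense of total rate at most $\beta B$ has $J=H>\gamma\Vs(B)$.
\end{theorem}

The proof is in Section~\ref{app:periodic}.

\subsection{An Algorithm for Random Attack Times}\label{sec:alg}
Theorem~\ref{thm:periodic} does not say how to find good rates. We now compute them, and we also allow random attack times. Each attack on node $i$ takes time $a_{ij}>0$ with probability $g_{ij}$, for $j$ in a finite list. These times are independent, and the attacker does not know them at launch. Define
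\[
\ell_i(s)=E[(1-s\alpha_i)^+].
\]
For node values $r\ge0$ and rates $m$, let
\begin{align*}
Z(r,m)={}&C^D\!\cdot m+\max_{q\in[0,1]^N}\sum_iq_i\big(r_i\ell_i(m_i)-C_i^Am_i\big)\\
&\text{s.t. }\sum_iq_i(1-\ell_i(m_i))\le M.
\end{align*}
The maximization is the attacker's fractional knapsack problem from~\cite{zzs}. It bounds our game whenever an affine function bounds $f$.

\begin{lemma}\label{lem:cert}
If $f(X)\le\kappa+\sum_{i\in X}r_i$ for all $X$, then $H(\pi_m)\le\kappa+Z(r,m)$ and $J(\pi_{2m})\le2(\kappa+Z(r,m))$.
\end{lemma}
\begin{proof}
Fix an attack against $\pi_m$, and let $x_i$ be the fraction of time that $i$ is compromised. Write $\ell=\ell_i(m_i)$. We claim that some $q_i\in[0,1]$ satisfies
\[
x_i=q_i\ell,\quad n_i\ge q_im_i,\quad u_i\ge q_i(1-\ell).
\]
Take $q_i=x_i$ if $m_i=0$, and $q_i=0$ if $\ell=0$. Otherwise, a launch with time $s\le1/m_i$ left in the cycle gives expected compromised time $\psi(s)=E(s-\alpha_i)^+$ and expected running time $s-\psi(s)$. Since $\psi$ is convex and $\psi(0)=0$, we have $\psi(s)\le\ell s$. Hence $\psi(s)\le\ell/m_i$ and $s-\psi(s)\ge\psi(s)(1-\ell)/\ell$. Summing over launches and using $n_i\le m_i$ proves the claim with $q_i=x_i/\ell$. The bound on $H$ follows from $D\le\kappa+r\cdot x$.

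Now apply the claim to an $\epsilon$-best response to $\pi_{2m}$. As $\ell_i$ is nonincreasing, $q$ is feasible in $Z(r,m)$ and $D\le\kappa+\sum_iq_ir_i\ell_i(m_i)$. Also $2\sum_iq_iC_i^Am_i\le C^A\!\cdot n\le D+\epsilon$. Therefore $\kappa+Z(r,m)\ge C^D\!\cdot m+(D-\epsilon)/2$, which gives the bound on $J$.
\end{proof}

The rates will be dual variables of the following linear program, denoted $LP(\lambda,r,B')$. Here $\lambda\ge0$ and $v_i=\sum_jv_{ij}$.
\begin{align}
\max_{p,v,\eta}\ &\lambda M+\sum_i\big((r_i+\lambda)v_i-\lambda p_i\big)-\eta B'\notag\\
\text{s.t. }&C_i^Ap_i+(r_i+\lambda)\sum_ja_{ij}v_{ij}\le C_i^D+\eta\quad\forall i,\label{eq:a}\\
&\sum_i(p_i-v_i)\le M,\label{eq:b}\\
&0\le v_{ij}\le g_{ij}p_i,\quad0\le p_i\le1,\quad\eta\ge0.\notag
\end{align}
It is feasible and has a finite value.

\begin{lemma}\label{lem:dual}
Let $z$ be the value of $LP(\lambda,r,B')$, and let $m$ be optimal multipliers of \eqref{eq:a}. Then $\sum_im_i\le B'$ and $Z(r,m)\le z$.
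\end{lemma}
\begin{proof}
Let $\delta\ge0$ be the accompanying multiplier of \eqref{eq:b}, and put $\lambda'=\lambda+\delta$. By strong duality, $z$ is the supremum of the Lagrangian over the remaining constraints. Finiteness in $\eta$ forces $\sum_im_i\le B'$. Take $\eta=0$. Take $v_{ij}=g_{ij}p_i$ if $m_ia_{ij}<1$ and $v_{ij}=0$ otherwise. The coefficient of $v_{ij}$ is
\[
r_i+\lambda'-m_i(r_i+\lambda)a_{ij}\ge(r_i+\lambda')(1-m_ia_{ij}).
\]
Consequently, for every $p\in[0,1]^N$,
\begin{align*}
z\ge{}&C^D\!\cdot m+\sum_ip_i\big(r_i\ell_i(m_i)-C_i^Am_i\big)\\
&+\lambda'\Big(M-\sum_ip_i(1-\ell_i(m_i))\Big).
\end{align*}
Choose $p$ to be a maximizer in $Z(r,m)$.
\end{proof}

Let $F(y)$ be the expected loss when each node $i$ is compromised independently with probability $y_i$. For monotone submodular $f$, we have $\partial_iF\in[0,1]$ and $\partial_i\partial_jF\in[-1,0]$. Averaging $f(X)\le f(R)+\sum_{i\in X}f(i\mid R\setminus\{i\})$ over the random set $R$ gives
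\begin{equation}\label{eq:tangent}
f(X)\le F(y)+\sum_{i\in X}\partial_iF(y).
\end{equation}
Each $y$ thus yields a periodic defense with a certified cost. Algorithm~\ref{alg} moves $y$ along a path and keeps the best certificate. The primal solutions along the path combine into an attack, which shows that no defense can be much cheaper.

\begin{algorithm}[!t]
\caption{Periodic Defense for a Submodular Loss}
\label{alg}
\begin{algorithmic}[1]
\State $K\gets\lceil2N^2/\epsilon\rceil$
\State $w_k\gets\frac1\beta+\frac kK(1-\frac1\beta)$ for $k=0,\dots,K$
\For{$\lambda=0,\epsilon/M,\dots,\lceil1/\epsilon\rceil\epsilon/M$}
\State $y^1\gets0$
\For{$k=1,\dots,K$}
\State Estimate $\kappa^k\in[F(y^k),F(y^k)+\epsilon]$
\State Estimate all $r_i^k\in[\partial_iF(y^k),\partial_iF(y^k)+\epsilon/N]$
\State Solve $LP(\lambda,r^k,B/w_k)$ for $p^k,v^k,\eta^k,z^k,m^k$
\State Record $m^k$ with certificate $\kappa^k+z^k$
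\State $\Delta_k\gets1-w_{k-1}/w_k$
\State $y_i^{k+1}\gets y_i^k+\Delta_kv_i^k$ for all $i$
\EndFor
\EndFor
\State \Return the recorded $m$ with the smallest certificate
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f$ be monotone, submodular and given by a value oracle, and let the attack times have explicitly listed finite supports. Let $\beta\in(1,e]$ and $\epsilon,\zeta\in(0,1)$ be rational. Algorithm~\ref{alg} runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\zeta)$. Its output has $\sum_im_i\le\beta B$. With probability at least $1-\zeta$, its certificate $P$ satisfies
\[
H(\pi_m)\le P\le\frac{\beta}{\beta-1}\big(V(B)+4\epsilon\big).
\]
\end{theorem}

The proof is in Section~\ref{app:alg}. Combining it with \eqref{eq:HJ} and Lemma~\ref{lem:cert} gives the following guarantees on the same event.

\begin{corollary}
If $C^A=0$, then $J(\pi_m)\le\frac{\beta}{\beta-1}(\Vs(B)+4\epsilon)$. For arbitrary $C^A$ and $\beta=2$, the defense $\pi_{2m}$ has total rate at most $4B$ and $J(\pi_{2m})\le4\Vs(B)+16\epsilon$.
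\end{corollary}

\section{Examples}\label{sec:ex}
We consider two families of losses that need not be submodular. Attack times are again deterministic.

\subsection{Threshold Systems}
Suppose the nodes have identical parameters and $f(S)=\mathbf 1\{|S|\ge k\}$, as in secret sharing. For fixed $\lambda$, averaging a solution of \eqref{eq:lp} over all permutations preserves feasibility and cost. By Theorem~\ref{thm:value}, some minimax defense therefore draws a number $j$ once per attack time and refreshes a uniformly random set of $j$ nodes. For $|S|=s$, the expected loss given $j$ is
\[
\binom Nj^{-1}\sum_{l\le s-k}\binom sl\binom{N-s}{j-l}.
\]
The linear programs then have $O(N)$ variables and constraints.

\subsection{Paths in a Network}
Let the nodes of the game be the links of a directed graph. Let $f(S)=1$ if $S$ contains a path from a given source to a different given target, and $f(S)=0$ otherwise. Assume that such a path exists. Here the minimax cost can be found for any spread. We need a standard duality fact, which is also used in the Appendix.

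\begin{lemma}\label{lem:price}
For deterministic or random attack times and any $\sigma$ with finite rates, there is $\lambda\in[0,1/M]$ such that every attack, feasible or not, satisfies
\[
U+\lambda\Big(M-\sum_iu_i\Big)\le U^*(\sigma).
\]
\end{lemma}
\begin{proof}
The set of attainable pairs $(U,\sum_iu_i)$ is convex because the attacker can randomize. Never attacking is strictly feasible, so a Lagrange multiplier $\lambda\ge0$ exists. Applying the inequality to that attack gives $\lambda M\le U^*(\sigma)\le1$.
\end{proof}

\begin{proposition}
Let $T_i=(1+\lambda)\alpha_i+C_i^A$, and let $d(\lambda,m)$ be the distance from source to target under lengths $m_iT_i$. Then
\[
V(B)=\min\big\{\lambda M+C^D\!\cdot m+(1-d(\lambda,m))^+\big\}
\]
over $0\le\lambda\le1/M$ and $m\ge0$ with $\sum_im_i\le B$.
\end{proposition}
\begin{proof}
Given $\sigma$, take $\lambda$ from Lemma~\ref{lem:price}. By Lemma~\ref{lem:persist} and a union bound, a persistent attack on a shortest path has $U-\lambda\sum_iu_i\ge1-d$. Never attacking gives zero. Hence $U^*(\sigma)\ge\lambda M+(1-d)^+$.

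Conversely, use the classical threshold rounding of a fractional cut. Draw $\xi$ uniformly from $[0,1)$. If $\xi\ge d$, never refresh. Otherwise, take the links leaving the ball of radius $\xi$ around the source, and refresh each such link $i$ with period $T_i$. Link $i$ is chosen with probability at most $m_iT_i$, so its expected rate is at most $m_i$. When a cut is chosen, $f$ is at most the number of compromised cut links. A successful attack on such a link holds it for at most $T_i-\alpha_i=C_i^A+\lambda\alpha_i$. Thus every attack has $U-\lambda\sum_iu_i\le P(\xi\ge d)=(1-d)^+$, and $U^*\le\lambda M+(1-d)^+$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We studied stealthy attacks under resource constraints with arbitrary monotone losses. When interacting nodes share a deterministic attack time, a one-shot game yields equilibria and minimax defenses among all strategies. Unequal times cost exactly their ratio in budget in the worst case. Periodic defense can fail for general losses, but it has a tight guarantee for submodular ones when given extra budget. Two problems remain open: the exact sequential value with positive launch costs, and general monotone losses with random attack times.

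\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
\begin{proof}
Both parts use one construction, with $\rho=1$ in part 1.

\emph{The instance.} Let $h$ be a power of two and let $d>h$ be an integer. Let $Y$ be the vertex set of a Boolean cube with one coordinate for each $h$-element set $I\subseteq[d]$. An \emph{$I$-edge} is a pair of vertices that differ only in coordinate $I$. For each $I$, these edges form a perfect matching of $Y$. Put $L=|Y|/h$, which is an integer.

The nodes are the vertices in $Y$ and $d$ further disjoint groups $\Gamma_1,\dots,\Gamma_d$ of $L$ nodes each. Cube nodes have attack time $1$ and launch cost $C=\rho h^3/d$. Group nodes have attack time $\rho$ and launch cost $0$. Let $f(X)=1$ exactly when, for some $I$, the set $X$ contains an $I$-edge and meets every $\Gamma_j$ with $j\notin I$. Set $B=(1+1/h)L/\rho$.

\emph{The one-shot defense.} Let $A\sim\nu$ consist of one uniformly chosen group and, independently with probability $1/(\rho h^2)$, all of $Y$. Then $\sum_i\nu_i/\alpha_i=B$.

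Suppose $S$ has $c\ge1$ cube nodes. It contains $I$-edges for at most $c-1$ sets $I$. Indeed, one edge for each such $I$ gives a forest, since a cycle uses each coordinate an even number of times. For $f(S\setminus A)=1$, the index of the chosen group must lie in one of these sets. Hence $E f(S\setminus A)\le(c-1)h/d$. The launch cost of $S$ in \eqref{eq:satt} is $cC/(\rho h^2)=ch/d$, so its payoff is at most $-h/d$. If $c=0$, both damage and cost vanish.

Every $\mu$ therefore has payoff at most $-(h/d)\varphi(\nu,\mu)$, and $\hat V(B)=0$. When $\rho=1$, Lemma~\ref{lem:memoryless} gives $U\le-(h/d)D$ for every attack against $\sigma_\nu$. Thus $H(\sigma_\nu)=J(\sigma_\nu)=0$.

\emph{An adaptive attack.} Let $\sigma$ have total rate at most $\beta B=\theta L$, where $\theta=\beta(1+1/h)/\rho$. Choose a node $x_j\in\Gamma_j$ with the smallest rate. The rates of $x_1,\dots,x_d$ sum to at most $\theta$. Attack these nodes persistently, at no cost.

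In addition, play a round at each time $t=\xi+k$, where $k\ge\rho$ is an integer and $\xi$ is private and uniform on $[0,1)$. Each round uses a set $P_t\subseteq[d]$ specified below. If $|P_t|\le h$, choose an $h$-element set $I\supseteq P_t$ and a uniformly random $I$-edge. Launch on each endpoint that has not yet been attacked in its current cycle. This costs at most $2C$ per unit time, and it is feasible because $M=N$.

Consider a window of length $w$ at a fixed offset from $t$. Because $\xi$ is uniform, the expected number of refreshes of node $i$ in this window, averaged over rounds, is at most $wm_i$. All probabilities below are averaged in the same way. Given the schedule and $\xi$, each cube node lies on the chosen edge with probability at most $2/|Y|$. So an endpoint is refreshed in $(t,t+2]$ with probability at most $4\theta L/|Y|=4\theta/h$. Otherwise both endpoints are compromised throughout $[t+1,t+2)$.

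\emph{Part 1.} The schedule is deterministic, so the attacker can let $P_t$ be the set of $j$ for which $x_j$ is refreshed in $(t,t+2]$. Markov's inequality gives $P(|P_t|>h)\le2\theta/h$. Every $x_j$ with $j\notin P_t$ is compromised on $[t+1,t+2)$. Hence
\[
U\ge1-6\theta/h-2h^3/d.
\]
Choosing $h$ and then $d$ large makes this at least $1-\epsilon$.

\emph{Part 2.} Choose $\delta\in(0,1]$ with $\beta(1+\delta)<\rho$. Let $P_t$ be the set of $j$ for which $x_j$ was refreshed in $(t-\rho,t]$, which the attacker has observed. Then $P(|P_t|>h)\le\rho\theta/h$. The probability that some $x_j$ is refreshed in $(t,t+1+\delta]$ is at most $(1+\delta)\theta$. If neither event occurs and neither endpoint is refreshed, the loss is $1$ on $[t+1,t+1+\delta)$. These intervals are disjoint, so
\[
U\ge\delta\Big(1-(1+\delta)\theta-\frac{(\rho+4)\theta}{h}\Big)-\frac{2\rho h^3}{d}.
\]
As $h\to\infty$, we have $\theta\to\beta/\rho$. Choosing $h$ and then $d$ large gives a positive bound that does not depend on $\sigma$. Thus $V(\beta B)>0$.
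\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}
\begin{proof}
\emph{Upper bound.} Let $\tau$ be an $\epsilon$-best response to $\pi_{\beta m}$, with averages $D,n,u$. Let $\mu$ be the average law of its compromised set. For $S\sim\mu$, define
\[
\omega_i=E\big[\mathbf 1\{i\in S\}\,f(i\mid S\cap[i-1])\big].
\]
Then $\sum_i\omega_i=D$. The attacker could simulate $\tau$ while omitting all launches on $i$. This is feasible and gains at most $\epsilon$. By submodularity,
\begin{equation}\label{eq:drop}
C_i^An_i-\epsilon\le E[f(S)-f(S\setminus\{i\})]\le\omega_i.
\end{equation}

Let $I=\{i:\beta\alpha_im_i<1\}$. Nodes outside $I$ are never compromised, so they have $\mu_i=\omega_i=0$. For $i\in I$ with $m_i>0$, a successful attack runs for time $\alpha_i$ and holds the node for at most $1/(\beta m_i)-\alpha_i$. Therefore
\begin{equation}\label{eq:yield}
\mu_im_i\le(1/\beta-\alpha_im_i)n_i,\qquad\mu_i\alpha_im_i\le u_i.
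\end{equation}
Both inequalities are trivial if $m_i=0$.

Now play $\tau_\mu$ against $\sigma$. It is feasible by Lemma~\ref{lem:persist} and \eqref{eq:yield}. Submodularity gives
\[
f(S\setminus A)\ge\sum_{i\in S\setminus A}f(i\mid S\cap[i-1]),
\]
so its damage is at least $\sum_{i\in I}\omega_i(1-\alpha_im_i)$. By \eqref{eq:drop} and \eqref{eq:yield}, its launch cost is at most $\sum_{i\in I}(1/\beta-\alpha_im_i)(\omega_i+\epsilon)$. Subtracting gives
\[
U^*(\sigma)\ge(1-1/\beta)D-N\epsilon.
\]
Let $\epsilon\to0$. The move cost of $\pi_{\beta m}$ is $\beta C^D\!\cdot m$, and $\beta\le\beta/(\beta-1)$. The upper bound follows.

\emph{Tightness.} Fix $\epsilon\in(0,1)$ and let $R=\lceil2/\epsilon\rceil$. For $k=1,\dots,K$, take a class of $R^k$ nodes with attack time $R^k$. Let $f(S)=\mathbf 1\{S\ne\emptyset\}$, $M=N$ and $B=(1-\epsilon)K/\beta$, with no move costs. Refreshing every node once per attack time has total rate $K$ and prevents all damage. Doing so with probability $(1-\epsilon)/\beta$, and never refreshing otherwise, shows that
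\[
\Vs(B)\le1-(1-\epsilon)/\beta.
\]

Take a periodic defense of total rate at most $\beta B$. In each class $k$, persistently attack a node with the smallest rate, and write this rate as $b_k/R^k$. Then $\sum_kb_k\le(1-\epsilon)K$. After an initial period, the chosen node is safe only in \emph{level-$k$ intervals} of length $R^k$, one starting at each refresh.

A level-$(k+1)$ interval meets at most $(R+1)b_k+1$ level-$k$ intervals. Their total length is at most $c_k$ times its own, where $c_k=(1+1/R)b_k+1/R$. The level-$K$ intervals have total length $b_K\le c_K$ per unit time. A moment without loss lies in an interval of every level. Descending through the levels and applying the AM--GM inequality, the fraction of such moments is at most
\[
\prod_kc_k\le\Big(\big(1+\tfrac1R\big)(1-\epsilon)+\tfrac1R\Big)^K\le\Big(1-\frac{\epsilon^2}{2}\Big)^K.
\]
The damage thus tends to $1$ as $K\to\infty$, uniformly over these periodic defenses. Taking $\epsilon$ small and then $K$ large makes the ratio exceed $\gamma$.
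\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\begin{proof}
The step sizes satisfy $\Delta_k\le(\beta-1)/K\le2/K$ and
\[
\sum_k\Delta_k\le\sum_k\ln\frac{w_k}{w_{k-1}}=\ln\beta\le1.
\]
In particular, all $y^k$ lie in $[0,1]^N$. Each estimated quantity is the mean of a $[0,1]$-valued variable that can be sampled with the oracle. By Hoeffding's inequality, polynomially many samples, followed by an upward shift of half the tolerance, make all estimates valid with probability at least $1-\zeta$. We condition on this event. There are $O(N^2/\epsilon^2)$ linear programs, each of polynomial size.

By \eqref{eq:tangent} and Lemmas~\ref{lem:cert} and~\ref{lem:dual}, each recorded defense has total rate at most $B/w_k\le\beta B$ and minimax cost at most its certificate. It remains to bound $P$.

Fix any defense $\sigma$ with rates $\bar m$ and $\sum_i\bar m_i\le B$. Round its multiplier from Lemma~\ref{lem:price} up to a grid value $\lambda$. Every attack then satisfies
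\begin{equation}\label{eq:grid}
U+\lambda\Big(M-\sum_iu_i\Big)\le U^*(\sigma)+\epsilon.
\end{equation}
Consider the inner loop for this $\lambda$. Play against $\sigma$ the persistent attack that includes each node $i$ independently with probability $p_i=\sum_k\Delta_kp_i^k\le1$.

\emph{Damage and running time.} Condition on the schedule, and let $s_i$ be the time since the last refresh of $i$ at time $t$. Nodes are compromised independently with probabilities $p_iG_i(s_i)$, where $G_i$ is the distribution function of $\alpha_i$. Define
\[
\tilde v_i^k=\sum_{j:\,a_{ij}\le s_i}v_{ij}^k\le\min\{v_i^k,\ p_i^kG_i(s_i)\}.
\]
The expected loss at time $t$ is at least $F(\sum_k\Delta_k\tilde v^k)$. Add the terms of this sum one at a time. During step $k$, the argument of $F$ is at most $y^{k+1}$. Its $i$th partial derivative is therefore at least
\[
\partial_iF(y^{k+1})\ge\partial_iF(y^k)-N\Delta_k\ge r_i^k-2\epsilon/N.
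\]
So the expected loss is at least $\sum_k\Delta_k\,r^k\!\cdot\tilde v^k-2\epsilon$. An attack on $i$ is running with probability
\[
p_i(1-G_i(s_i))\le\sum_k\Delta_k(p_i^k-\tilde v_i^k).
\]
The event $s_i<a_{ij}$ has average frequency at most $\bar m_ia_{ij}$. Hence the average of $\tilde v_i^k$ is at least $v_i^k-\bar m_i\sum_ja_{ij}v_{ij}^k$. Also $n_i=p_i\bar m_i$. Combining these facts with \eqref{eq:a},
\begin{multline*}
U-\lambda\sum_iu_i+2\epsilon\\
\ge\sum_k\Delta_k\sum_i\big[(r_i^k+\lambda)v_i^k-\lambda p_i^k-\bar m_i(C_i^D+\eta^k)\big].
\end{multline*}

\emph{Comparison with the certificates.} Put
\[
W^k=\lambda M+\sum_i\big((r_i^k+\lambda)v_i^k-\lambda p_i^k\big)=z^k+\frac{\eta^kB}{w_k}.
\]
By \eqref{eq:grid}, $\sum_k\Delta_k\le1$ and $\sum_i\bar m_i\le B$,
\begin{align*}
H(\sigma)+3\epsilon&\ge\sum_k\Delta_k(W^k-\eta^kB)\\
&=\sum_k\Delta_k\big(w_kz^k+(1-w_k)W^k\big).
\end{align*}
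Constraint \eqref{eq:b} gives $W^k\ge r^k\!\cdot v^k$. Write $F_k=F(y^k)$. Since $\nabla F$ is nonincreasing and $r^k\ge\nabla F(y^k)$, we get $\Delta_kW^k\ge F_{k+1}-F_k$. We also have $\Delta_kw_k=w_k-w_{k-1}$, $F_1=0$ and $w_K=1$. Summation by parts yields
\begin{align*}
H(\sigma)+3\epsilon&\ge\sum_k(w_k-w_{k-1})z^k\\
&\quad+\sum_k(1-w_k)(F_{k+1}-F_k)\\
&=\sum_k(w_k-w_{k-1})(z^k+F_k)\\
&\ge(1-1/\beta)(P-\epsilon).
\end{align*}
Thus $P\le\frac{\beta}{\beta-1}(H(\sigma)+4\epsilon)$. Taking the infimum over $\sigma$ completes the proof.
\end{proof}

\end{document}
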